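\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\cL}{\mathcal L}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\begin{document}

\title{Correlation functions and conductance of disordered wires in the unitary symmetry class from polynomial interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of Frahm's formulas for all correlation functions and for the first two conductance moments of the Dorokhov-Mello-Pereyra-Kumar equation in the unitary symmetry class, with ballistic initial condition. The proof covers every channel number $N$ and every length $L>0$. It starts from the equation itself and uses neither its known solution nor a biorthogonality relation. We interpolate Legendre functions at the $N$ random radial coordinates. The determinant of the interpolation coefficients is an eigenfunction of the evolution, and its average gives both the correlation functions and the mean conductance. For $N\to\infty$ at fixed $L/(Nl)$, where $l$ is the mean free path, the two moments converge to the known expressions of the non-linear $\sigma$-model.
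\end{abstract}

\maketitle

There are two non-perturbative theories of a disordered wire with $N$ channels, mean free path $l$ and length $L$. The theory of Dorokhov, Mello, Pereyra and Kumar (DMPK) \cite{dmpk} follows the transmission eigenvalues $T_i=(1+\lambda_i)^{-1}$, and with them the conductance $g=\sum_iT_i$, as the wire grows. In the unitary class ($\beta=2$) we put $\xi=2Nl$ and $t=L/(2\xi)$. The radial coordinates $\lambda_i\ge0$ start from the ballistic point $\lambda_1=\dots=\lambda_N=0$ and diffuse with the generator
\begin{equation}\label{gen}
\cL=\frac4J\sum_{i=1}^N\partial_i\,\lambda_i(1+\lambda_i)\,J\,\partial_i ,
\qquad J=\prod_{i>j}(\lambda_i-\lambda_j)^2,
\end{equation}
where $\partial_i=\partial/\partial\lambda_i$. We use the DMPK equation in its usual form for averages,
\begin{equation}\label{dmpk}
\av F_t=F(0)+\int_0^t dt'\,\av{\cL F}_{t'} .
\end{equation}
Here $\av\cdot_t$ refers to a symmetric probability distribution $p(\{\lambda_i\},t)$ on $[0,\infty)^N$, and $F$ is any \emph{admissible} function: smooth, symmetric, and polynomially bounded together with each of its derivatives. (It is equivalent to impose (\ref{dmpk}) only for compactly supported $F$ \cite{note}. The diffusion is constructed rigorously in Ref.~\cite{butz}.)

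The second theory is the supersymmetric non-linear $\sigma$-model \cite{efetov}, which applies to thick wires. Its first two conductance moments were computed by Zirnbauer and by Mirlin, M\"uller-Groeling and Zirnbauer \cite{zirn}. With the abbreviations
\begin{equation}\label{abbr}
\varepsilon_m=(2m+1)^2,\qquad d\mu(k)=\frac k2\tanh\Bigl(\frac{\pi k}2\Bigr)\,dk ,
\end{equation}
and without the spin factor $2$ in $g$, they are
\begin{equation}\label{sigma}
\av{g^q}_\sigma=\sum_{m=0}^\infty\int_0^\infty d\mu(k)\,(2m+1)
\Bigl(\frac4{k^2+\varepsilon_m}\Bigr)^{2-q}e^{-(k^2+\varepsilon_m)t},
\qquad q=1,2 .
\end{equation}

Frahm \cite{frahm} connected the two theories at all length scales. For every $N\ge1$ and $t>0$ he wrote the correlation functions
\begin{equation}\label{Rdef}
R_r(\lambda_1,\dots,\lambda_r;t)=\frac{N!}{(N-r)!}\int_0^\infty d\lambda_{r+1}\cdots d\lambda_N\;p(\{\lambda_i\},t)
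\end{equation}
as determinants of an explicit kernel, and he obtained closed expressions for $\av g$ and $\av{g^2}$ which tend to (\ref{sigma}) as $N\to\infty$. His proof rests on the solution of Beenakker and Rejaei \cite{br}, which requires a mapping to free fermions, the $N$-fermion Green's function and its degenerate limit at the ballistic point. Following an idea of Muttalib \cite{mutt}, he then biorthogonalizes this solution, applies Dyson's integration theorem, and integrates $(1+\lambda)^{-1}$ against the density. The recent rigorous work of Wang and Wolfs \cite{ww} also starts from the solution of Ref.~\cite{br} and constructs a different biorthogonal system. Rejaei, and Brouwer and Frahm \cite{bf}, compared the two theories through supersymmetric generating functions. The latter authors established the equivalence in all three symmetry classes without computing the $R_r$.

This letter derives Frahm's results, Eqs.~(\ref{main}), (\ref{g1}) and (\ref{g2}) below and their large-$N$ limit, directly from (\ref{dmpk}). The idea is to use the $\lambda_i$ as nodes of polynomial interpolation. For a determinantal process with a projection kernel it is known that interpolation at the random points is unbiased, and that the same holds for its minors \cite{mean}. We argue in the opposite direction: we read a property of this kind off the generator and deduce the distribution from it. The eigenfunctions that appear on the way are the determinant ratios of Berezin and Karpelevich \cite{bk}. They express the free-fermion structure of Ref.~\cite{br} and belong to the symmetric-space description of the wire \cite{sym,ww}. Interpolation polynomials attached to the \emph{initial} positions of non-colliding diffusions have been used by Katori and by Assiotis \cite{kat}.

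We begin with some classical facts in one variable. Let $\varphi_s$ be the solution of
\begin{equation}\label{D}
D\varphi_s=s\,\varphi_s,\qquad D=-4\,\partial_\lambda\,\lambda(1+\lambda)\,\partial_\lambda-1,
\end{equation}
that is regular at the origin with $\varphi_s(0)=1$. This is the Legendre function $\varphi_{k^2}(\lambda)=P_{(ik-1)/2}(1+2\lambda)$. For $s=-\varepsilon_n$ it is the Legendre polynomial $p_n(\lambda)=P_n(1+2\lambda)$, which has degree $n$ and satisfies $p_n(-1)=(-1)^n$. Differentiating (\ref{D}) $j$ times, we find that $y=\varphi_s^{(j)}$ obeys
\begin{equation}\label{ode}
4\lambda(1+\lambda)\,y''+4(j+1)(1+2\lambda)\,y'+(s+\varepsilon_j)\,y=0 .
\end{equation}
At $\lambda=0$ this is a recursion showing that $\varphi_s^{(j)}(0)$ is a polynomial of degree $j$ in $s$. Equation (\ref{ode}) also shows that $(s+\varepsilon_j)y^2+4\lambda(1+\lambda)y'^2$ has the derivative $-4(2j+1)(1+2\lambda)y'^2\le0$ (Sonin's argument). Hence
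\begin{equation}\label{bound}
|\varphi_s^{(j)}(\lambda)|\le|\varphi_s^{(j)}(0)|\le C_j(1+s)^j\qquad(s,\lambda\ge0).
\end{equation}

We quote the Mehler-Fock expansion \cite{mf},
\begin{equation}\label{mf}
u(\lambda)=\int_0^\infty d\mu(k)\,\hat u(k)\,\varphi_{k^2}(\lambda),\qquad
\hat u(k)=\int_0^\infty d\lambda\,u(\lambda)\,\varphi_{k^2}(\lambda),
\end{equation}
in two cases: for smooth $u$ with compact support in $[0,\infty)$, and for Mehler's example
\begin{equation}\label{mehler}
T(\lambda)=\frac1{1+\lambda},\qquad \hat T(k)=\frac\pi{\cosh(\pi k/2)} .
\end{equation}
In both cases the transform decays faster than any power of $k$. In the first case this holds because, by partial integration, $k^{2j}\hat u$ is the transform of $D^ju$, which is bounded by (\ref{bound}).

Now let $f$ be smooth on $[0,\infty)$, and let $If$ be the polynomial of degree less than $N$ that interpolates $f$ at $\lambda_1,\dots,\lambda_N$. We write it in Newton's form and define its Legendre coefficients $c_m(f)$ by
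\begin{equation}\label{newton}
(If)(z)=\sum_{j=0}^{N-1}f[\lambda_1,\dots,\lambda_{j+1}]\prod_{i=1}^j(z-\lambda_i)
=\sum_{m=0}^{N-1}c_m(f)\,p_m(z).
\end{equation}
From here on the indices $m,n$ run from $0$ to $N-1$. The divided difference $f[\lambda_1,\dots,\lambda_{j+1}]$ is the mean of $f^{(j)}(\sum_i\theta_i\lambda_i)/j!$ over the simplex $\theta_i\ge0$, $\theta_1+\dots+\theta_{j+1}=1$ \cite{deboor}. Thus $c_m(f)$ is a smooth symmetric function of the nodes, also where they coincide, and identities need only be checked for distinct nodes. By (\ref{bound}), $c_m(\varphi_{k^2})$ is admissible and is bounded by a polynomial in $k$ and the $\lambda_i$. Clearly $c_m(p_n)=\delta_{mn}$.

At the ballistic point, $If$ is the Taylor polynomial of $f$ of order $N-1$. The Taylor polynomial of $\varphi_s$ has degree at most $N-1$ in $s$ as well, and it equals $p_m$ at $s=-\varepsilon_m$. Lagrange's formula in the variable $s$ therefore gives
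\begin{equation}\label{init}
c_m(\varphi_s)\big|_{\lambda_1=\dots=\lambda_N=0}=L_m(s),\qquad
L_m(s)=\prod_{n\ne m}\frac{s+\varepsilon_n}{\varepsilon_n-\varepsilon_m}.
\end{equation}

We turn to the evolution. Since $f(\lambda_i)=\sum_mp_m(\lambda_i)\,c_m(f)$, any $N$ functions $f_n$ satisfy
\begin{equation}\label{cramer}
\det\bigl(c_m(f_n)\bigr)=\frac UV,\qquad U=\det\bigl(f_n(\lambda_i)\bigr),\qquad V=\det\bigl(p_m(\lambda_i)\bigr).
\end{equation}
The denominator is a constant multiple of the Vandermonde determinant, so $J$ can be replaced by $V^2$ in (\ref{gen}). Take $f_n=\varphi_{s_n}$, where each $s_n$ is either non-negative or equal to $-\varepsilon_n$, and let $D_i$ be $D$ acting on $\lambda_i$. Then $U$ and $V$ are eigenfunctions of $\sum_iD_i$ with eigenvalues $\sum_ns_n$ and $-\sum_m\varepsilon_m$. From $V^2\partial_i(U/V)=V\partial_iU-U\partial_iV$ we get
\begin{equation}\label{eigen}
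\cL\,\frac UV=\frac1{V^2}\sum_i\bigl(U\,D_iV-V\,D_iU\bigr)
=-\Bigl(\sum_m\varepsilon_m+\sum_ns_n\Bigr)\frac UV .
\end{equation}
By (\ref{dmpk}), the average of the admissible function $U/V$ is an exponential in $t$, and (\ref{init}) gives its initial value. Distributing the exponential over rows and columns, we have
\begin{equation}\label{pure}
\av{\det\bigl(c_m(\varphi_{s_n})\bigr)}_t=\det\bigl(L_m(s_n)\,e^{-(s_n+\varepsilon_m)t}\bigr).
\end{equation}

Both sides of (\ref{pure}) are linear in each column. Let $u_0,\dots,u_{N-1}$ be functions of the two kinds allowed in (\ref{mf}). For each $n$, integrate the column with $s_n=k^2$ against $\hat u_n(k)\,d\mu(k)$ and add the column with $s_n=-\varepsilon_n$, whose entries are $\delta_{mn}$ on both sides. The bound (\ref{bound}) and the rapid decay of $\hat u_n$ allow us to exchange the $k$-integrals with $c_m$ and with the average. The result is
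\begin{equation}\label{key}
\av{\det\bigl(\delta_{mn}+c_m(u_n)\bigr)}_t
=\det\Bigl(\delta_{mn}+\int_0^\infty d\mu(k)\,\hat u_n(k)\,L_m(k^2)\,e^{-(k^2+\varepsilon_m)t}\Bigr).
\end{equation}
It remains to make two choices of the $u_n$. We fix $t>0$ and drop the subscript on averages.

For the correlation functions we choose $u_n=\psi\,p_n$, with $\psi$ smooth and compactly supported in $[0,\infty)$. Equation (\ref{cramer}) with $f_n=(1+\psi)p_n$ shows that the determinant on the left of (\ref{key}) is $\prod_i(1+\psi(\lambda_i))$. On the right we insert the definition of $\hat u_n$ and obtain
\begin{equation}\label{genfun}
\Bigl\langle\prod_i\bigl(1+\psi(\lambda_i)\bigr)\Bigr\rangle=\det(\delta_{mn}+B_{mn}),\qquad
B_{mn}=e^{-\varepsilon_mt}\int_0^\infty d\lambda\;\psi\,h_m\,p_n ,
\end{equation}
with the bounded continuous functions
\begin{equation}\label{h}
h_m(\lambda)=\int_0^\infty d\mu(k)\,L_m(k^2)\,e^{-k^2t}\,P_{(ik-1)/2}(1+2\lambda).
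\end{equation}
As usual \cite{tw}, we compare the terms of degree $r$ in $\psi$. On the left this term is $1/r!$ times the integral of $\psi(\lambda_1)\cdots\psi(\lambda_r)$ against $R_r$, which at this stage is regarded as a measure. On the right it is the sum of the principal $r\times r$ minors of $B$, that is, $1/r!$ times
\[
\sum_{n_1,\dots,n_r}\det(B_{n_an_b})
=\int\prod_{a=1}^r d\lambda_a\,\psi(\lambda_a)\sum_{n_1,\dots,n_r}
\det\bigl(p_{n_b}(\lambda_a)\,e^{-\varepsilon_{n_b}t}\,h_{n_b}(\lambda_b)\bigr)_{1\le a,b\le r}.
\]
Here we used the integration variable $\lambda_a$ in row $a$, and then moved the factor $e^{-\varepsilon_{n_a}t}h_{n_a}(\lambda_a)$ from row $a$ to column $a$. The sum over $n_b$ can now be carried out inside column $b$. By polarization, a symmetric measure is determined by its integrals against the products $\psi(\lambda_1)\cdots\psi(\lambda_r)$. Hence, for $1\le r\le N$,
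\begin{equation}\label{main}
\begin{split}
R_r(\lambda_1,\dots,\lambda_r;t)&=\det\bigl(K_N(\lambda_a,\lambda_b;t)\bigr)_{1\le a,b\le r},\\
K_N(\lambda,\tilde\lambda;t)&=\sum_{m=0}^{N-1}P_m(1+2\lambda)\,e^{-\varepsilon_mt}\,h_m(\tilde\lambda).
\end{split}
\end{equation}
This is the main result of Ref.~\cite{frahm}, with the same kernel. The case $r=N$ recovers the distribution of Beenakker and Rejaei with its normalization, and shows that (\ref{dmpk}) has no other solution.

The conductance can be treated without (\ref{main}). The interpolation polynomial of $T(\lambda)=(1+\lambda)^{-1}$ is
\begin{equation}\label{IT}
(IT)(z)=\frac{1-\prod_i\bigl(1-(1+z)T_i\bigr)}{1+z},
\end{equation}
because the right side is a polynomial of degree $N-1$ with the value $T_i$ at $z=\lambda_i$. Its value at $z=-1$ is $\sum_iT_i$, so that
\begin{equation}\label{gI}
g=(IT)(-1)=\sum_m(-1)^m\,c_m(T).
\end{equation}
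Our second choice in (\ref{key}) is $u_m=T$ for one index $m$ and $u_n=0$ for all others. The left side becomes $1+\av{c_m(T)}$, and (\ref{gI}) yields
\begin{equation}\label{g0}
\av g=\sum_m\int_0^\infty d\mu(k)\,\frac{(-1)^m\,\pi L_m(k^2)}{\cosh(\pi k/2)}\;e^{-(k^2+\varepsilon_m)t}.
\end{equation}
To express the numerator and denominator of $L_m$ by Gamma functions, we use $|\Gamma(\frac12+\frac{ik}2)|^2=\pi/\cosh(\pi k/2)$ and $\varepsilon_n-\varepsilon_m=4(n-m)(n+m+1)$:
\begin{align*}
\frac\pi{\cosh(\pi k/2)}\prod_n(k^2+\varepsilon_n)&=4^N\,\bigl|\Gamma\bigl(N+\tfrac12+\tfrac{ik}2\bigr)\bigr|^2,\\
(-1)^m\prod_{n\ne m}(\varepsilon_n-\varepsilon_m)&=4^{N-1}\,\frac{\Gamma(N-m)\,\Gamma(N+m+1)}{2m+1}.
\end{align*}
Thus (\ref{g0}) is Frahm's formula
\begin{equation}\label{g1}
\av g=2\sum_{m=0}^{N-1}\int_0^\infty dk\;k\tanh\Bigl(\frac{\pi k}2\Bigr)\,\frac{2m+1}{k^2+\varepsilon_m}\;a(N,m,k)\;e^{-(k^2+\varepsilon_m)t},
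\end{equation}
where
\begin{equation}\label{a}
a(N,m,k)=\frac{\bigl|\Gamma\bigl(N+\frac12+\frac{ik}2\bigr)\bigr|^2}{\Gamma(N-m)\,\Gamma(N+m+1)}.
\end{equation}

For the second moment we use, as Ref.~\cite{frahm} does, the known evolution equation of $\av g$ \cite{ms}. Since $\lambda_i(1+\lambda_i)\partial_ig=T_i-1$ and $T_i-T_j=-(\lambda_i-\lambda_j)T_iT_j$, we have
\[
\cL g=-4\sum_iT_i^2+8\sum_{i<j}\frac{T_i-T_j}{\lambda_i-\lambda_j}=-4g^2 .
\]
Both $g$ and $g^2$ are admissible, so (\ref{dmpk}) gives $\av{g^2}=-\frac14\,\partial_t\av g$, or
\begin{equation}\label{g2}
\av{g^2}=\frac12\sum_{m=0}^{N-1}\int_0^\infty dk\;k\tanh\Bigl(\frac{\pi k}2\Bigr)\,(2m+1)\;a(N,m,k)\;e^{-(k^2+\varepsilon_m)t}.
\end{equation}

The limits of (\ref{g1}) and (\ref{g2}) are controlled by the inequality $0<a\le1$. It follows from Euler's integral and the logarithmic convexity of $\Gamma$, which give
\[
\bigl|\Gamma\bigl(N+\tfrac12+\tfrac{ik}2\bigr)\bigr|^2\le\Gamma\bigl(N+\tfrac12\bigr)^2\le\Gamma(N-m)\,\Gamma(N+m+1).
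\]
In the insulating limit, $t\to\infty$ at fixed $N$, the terms with $m\ge1$ are $O(e^{-9t})$. In the term $m=0$ we rescale $k$ by $t^{-1/2}$ and use dominated convergence, with $\tanh x\le x$, to find
\begin{equation}\label{insul}
\av g\simeq4\av{g^2}\simeq\frac{\pi^{3/2}}4\,a(N,0,0)\;t^{-3/2}e^{-t}.
\end{equation}
In the thick-wire limit, $N\to\infty$ at fixed $t>0$, the relation $\Gamma(N+z)\simeq N^z\,\Gamma(N)$ shows that $a(N,m,k)\to1$ for all $m$ and $k$. Setting $a=1$ and extending the sums to infinity turns (\ref{g1}) and (\ref{g2}) into the convergent expressions (\ref{sigma}). Dominated convergence therefore gives
\begin{equation}\label{equiv}
\lim_{N\to\infty}\av{g^q}=\av{g^q}_\sigma\qquad(q=1,2;\ t>0).
\end{equation}
This is the agreement of the two theories found in Ref.~\cite{frahm}. As in that work, the $\sigma$-model values are taken from Ref.~\cite{zirn}, and they enter only in this last comparison.

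The many-channel part of the argument lies in Eqs.~(\ref{init})--(\ref{pure}). The degenerate initial condition needs no limiting procedure, because interpolation at coinciding nodes is Taylor expansion. No overlap integral of $h_m$ with a polynomial is computed, and no decay estimate for $h_m$ is needed, because the unit matrix in (\ref{genfun}) comes from $Ip_n=p_n$. The method does depend on $J$ being the square of the determinant $V$ that governs interpolation, so it is confined to $\beta=2$. For the orthogonal and symplectic classes, including the resolution of the discrepancy at $\beta=4$ raised in Ref.~\cite{frahm}, we refer to Brouwer and Frahm \cite{bf}.

\begin{thebibliography}{99}
\bibitem{note} This is a standard cutoff argument. For admissible $F$, the function $\cL F$ is smooth and polynomially bounded, since $\lambda_i(1+\lambda_i)\partial_iF-\lambda_j(1+\lambda_j)\partial_jF$ vanishes at $\lambda_i=\lambda_j$. Suppose that (\ref{dmpk}) holds for compactly supported admissible $F$; it holds trivially for constants. Put $S=1+\sum_i\lambda_i$, so that $\cL S=4N^2+8N(S-1)$ and $\sum_i\lambda_i(1+\lambda_i)\le S^2$. Let $G(x)$ be smooth and non-decreasing for $x>0$, equal to $x^j$ for $x\le1$ and constant for $x\ge2$. Then $G_\rho=\rho^jG(S/\rho)$ satisfies $|\cL G_\rho|\le CG_\rho$ with $C$ independent of $\rho\ge1$. The lemmas of Gronwall and Fatou give $\av{S^j}_t\le e^{Ct}$ for each $j$, with $C$ depending on $j$ and $N$. For general admissible $F$, apply (\ref{dmpk}) to $F\chi(S/\rho)$, where $\chi$ is a smooth cutoff equal to $1$ near $0$, and let $\rho\to\infty$ by dominated convergence.
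\end{thebibliography}

\end{document}
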